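\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\xb}{\bar x}
\newcommand{\eps}{\varepsilon}

\title[Graph completions and limit solutions]{Graph completions and BV simple limit solutions: a short proof of their equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the impulsive Cauchy problem
$$
\dot x=f(t,x,u,v)+\sum_{\alpha=1}^m g_\alpha(x)\dot u_\alpha,\qquad x(a)=\xb,
$$
with compact control sets and with vector fields that are measurable in $t$, continuous in $v$, locally Lipschitz in $(x,u)$ and of linear growth. A theorem of Aronna and Rampazzo says that, when $u$ has bounded variation, the graph completion solutions verifying the initial condition are exactly the BV simple limit solutions. We give a short, self-contained proof. The approximating inputs come from a piecewise affine interpolation of the clock, and both implications are read from one integral identity. The argument needs no mollification, no correction at the jumps and no continuity theorem for the space-time system. We also obtain a first-order $L^1$ error estimate and a short proof of consistency with Carath\'eodory solutions.
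\end{abstract}

\maketitle

\section{Introduction}

\subsection{Limit solutions and graph completions}

The Cauchy problem
\begin{align}
\label{E}\tag{E} \dot x&=f(t,x,u,v)+\sum_{\alpha=1}^m g_\alpha(x)\dot u_\alpha,\qquad t\in[a,b],\\
\label{IC}\tag{IC} x(a)&=\xb,
\end{align}
has a Carath\'eodory solution $x[\xb,u,v]$ when $u$ is absolutely continuous and $v$ is measurable (the hypotheses on the data are listed in Subsection \ref{hyp}). If $u$ only has bounded variation, and the fields $g_\alpha$ are not assumed to commute, there are two natural ways of defining a trajectory.
\begin{itemize}
\item[(i)] One embeds the graph of $u$ in a Lipschitz curve, solves an ordinary differential equation along this curve, and returns to the time $t$ through an increasing, possibly discontinuous map $\sigma$, called a \emph{clock}. This gives the \emph{graph completion solutions}. The method goes back to \cite{Ris,BR,MR}, and clocks were introduced in \cite{AR}.
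\item[(ii)] One takes pointwise limits of classical trajectories, as in the following definition from \cite{AR}.
\end{itemize}

\begin{definition}\label{deflimit}
Let $\xb\in\R^n$ and $(u,v)\in BV([a,b];U)\times L^1([a,b];V)$. A map $x:[a,b]\to\R^n$ is a \emph{BV simple limit solution} of \eqref{E}-\eqref{IC} if there are inputs $u_k\in AC([a,b];U)$ with equibounded variation such that the trajectories $x_k:=x[\xb,u_k,v]$ are equibounded and
$$
|(x_k,u_k)(t)-(x,u)(t)|+\|(x_k,u_k)-(x,u)\|_1\to0\qquad\text{for every }t\in[a,b].
$$
\end{definition}

Aronna and Rampazzo \cite[Theorem 4.2]{AR} proved that the two constructions give the same solutions of \eqref{E}-\eqref{IC}. This is Theorem \ref{main} below, in which the necessary condition $x(a)=\xb$ is made explicit (see Remark \ref{endpoints}). The difficulty is that convergence is required at \emph{every} time, including the jump instants of the clock, which may be dense. Other approximation results give convergence of graphs \cite{WZ}, or convergence on a set of full measure \cite[Proposition 2.5]{FMV2}.

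The proof in \cite{AR} has two main ingredients. The first is an approximation theorem for clocks \cite[Theorem 5.1]{AR}. There the clock is mollified, the inverses of the mollified maps are modified on each jump interval, with three cases to distinguish, and one then checks that the countably many modifications preserve convergence at the other times. The second ingredient is the continuity of the input-output map of the space-time system, quoted from \cite{BR,MR}. Motta and Sartori extended the equivalence, for autonomous data, to inputs of locally bounded variation \cite{MS1} and to fields $g_\alpha$ depending on $v$ \cite{MS2}. Their treatment also includes a convergence theorem for space-time trajectories \cite[Proposition 2.1]{MS1}.

The purpose of this note is to replace both ingredients by two elementary observations.
\begin{itemize}
\item[a)] \emph{(A grid that contains the jumps.)} Let $\varphi_0:[0,1]\to[a,b]$ be the time component of the graph completion. Each jump instant is one of the points $\varphi_0(j/k)$, $0\le j\le k$, once $k$ is large. Hence the piecewise affine interpolants of $\sigma$ at these points converge to $\sigma$ everywhere (Lemma \ref{clock}).
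\item[b)] \emph{(One identity for both implications.)} In the space-time equation, the drift can be integrated with respect to the original time (Lemma \ref{identity}). The merely measurable map $t\mapsto f(t,\cdot,\cdot,v(t))$ is then never composed with a varying time change, so that dominated convergence suffices to handle it.
\end{itemize}
One implication then follows from Gronwall's inequality, and the other from the Ascoli--Arzel\`a theorem.

Some of the devices have been used before. Uniform steps in the parameter of a graph completion appear in the discrete schemes of \cite{CF,WZ}. The change of variable behind b) is customary when graph completions are compared with measure-driven equations; see e.g.\ the proof of \cite[Theorem 3.3]{FMV1}. In the ``if'' part, the arc-length parametrization and the choice of the clock as a cluster point are taken from \cite{AR}.

The note is organized as follows. In Section \ref{secgc} we recall graph completion solutions and state the equivalence theorem, together with its consequences on consistency and existence. The proofs of equivalence and existence are in Section \ref{secproof}. In Section \ref{secdev} we indicate two situations that the argument does not cover.

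\subsection{Some notation}

We write $AC(I;E)$, $BV(I;E)$ and $L^1(I;E)$ for the absolutely continuous, bounded variation and integrable maps from an interval $I$ into a set $E$. Maps of bounded variation are defined at every point, and $\Var_I$ is the total variation on $I$. \emph{Increasing} means nondecreasing. Dots denote derivatives in the time $t\in[a,b]$, and primes denote derivatives in the parameter $s\in[0,1]$. The letter $C$ stands for constants that do not depend on the index $k$ of a sequence.

We use the classical substitution rule (see e.g.\ \cite{SV}): if $\theta:[c,d]\to\R$ is increasing and absolutely continuous, and $h$ is Lebesgue integrable on $[\theta(c),\theta(d)]$, then $(h\circ\theta)\,\theta'$ is integrable and
\begin{equation}\label{cv}
\int_{\theta(c)}^{\theta(d)}h=\int_c^d(h\circ\theta)\,\theta',
\end{equation}
the product being $0$ wherever $\theta'=0$. If $\varphi$ is Lipschitz, the choice $h=\varphi'$ gives $(\varphi\circ\theta)'=(\varphi'\circ\theta)\,\theta'$ a.e. Therefore, for every continuous matrix-valued map $A$,
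\begin{equation}\label{cv2}
\int_{\theta(c)}^{\theta(d)}A\,\varphi'=\int_c^d(A\circ\theta)\,(\varphi\circ\theta)'.
\end{equation}

\subsection{Structural hypotheses}\label{hyp}

The following conditions are in force in all our statements.
\begin{itemize}
\item[(H1)] The sets $U\subset\R^m$ and $V\subset\R^l$ are compact.
\item[(H2)] The map $f:[a,b]\times\R^n\times\R^m\times V\to\R^n$ is measurable in $t$ and continuous in $(x,u,v)$. It is locally Lipschitz in $(x,u)$, uniformly with respect to $(t,v)$.
\item[(H3)] The fields $g_1,\dots,g_m:\R^n\to\R^n$ are locally Lipschitz.
\item[(H4)] For some $M>0$, the norms $|f(t,x,u,v)|$ and $|g_\alpha(x)|$ are everywhere at most $M(1+|(x,u)|)$.
\end{itemize}
These follow from the hypotheses of \cite{AR}, where the $g_\alpha$ are of class $C^1$ and $U$ has a further approximation property.

From now on we fix $\xb\in\R^n$ and a Borel representative of $v\in L^1([a,b];V)$. We set $F(t,x,u):=f(t,x,u,v(t))$ and let $G(x)$ be the matrix with columns $g_\alpha(x)$, so that \eqref{E} reads
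$$
\dot x=F(t,x,u)+G(x)\dot u .
$$
Carath\'eodory solutions verify $|\dot x|\le C(1+|x|)(1+|\dot u|)$. By Gronwall's inequality, inputs with equibounded variation thus have equibounded trajectories. In view of dominated convergence, \emph{only the bound on the variations and the pointwise convergence have to be checked in Definition \ref{deflimit}.}

\section{Graph completions and BV controls}\label{secgc}

\subsection{Graph completion solutions}

\begin{definition}[\cite{BR,AR}]\label{defgc}
Let $u\in BV([a,b];U)$. A \emph{graph completion} of $u$ is a Lipschitz curve $(\varphi_0,\varphi):[0,1]\to[a,b]\times U$ whose image contains the graph of $u$ and whose component $\varphi_0$ is increasing and onto. A \emph{clock} for it is a map $\sigma:[a,b]\to[0,1]$ such that
$$
(\varphi_0,\varphi)(\sigma(t))=(t,u(t))\qquad\text{for all }t\in[a,b].
$$
Let $y$ be the Carath\'eodory solution on $[0,1]$ of the \emph{space-time system}
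\begin{equation}\label{st}
y'=F(\varphi_0,y,\varphi)\,\varphi_0'+G(y)\,\varphi',\qquad y(0)=\xb.
\end{equation}
The map $x:=y\circ\sigma$ is called a \emph{graph completion (g.c.) solution} corresponding to $(\xb,u,v)$.
\end{definition}

The right-hand side of \eqref{st} is measurable in $s$ by the substitution rule. Under (H1)--(H4), the solution $y$ therefore exists, is unique and is Lipschitz. Since $\varphi_0$ is increasing and $\varphi_0\circ\sigma$ is the identity, every clock is strictly increasing.

\subsection{The equivalence theorem}

\begin{theorem}\label{main}
Assume {\rm(H1)--(H4)}, and let $\xb\in\R^n$ and $(u,v)\in BV([a,b];U)\times L^1([a,b];V)$. A map $x:[a,b]\to\R^n$ is a g.c.\ solution corresponding to $(\xb,u,v)$ and verifying \eqref{IC} if and only if it is a BV simple limit solution of \eqref{E}-\eqref{IC}.

In this case $x$ can be represented by a graph completion and a clock with $\sigma(a)=0$ and $\sigma(b)=1$. Moreover, the approximating inputs can be taken Lipschitz, with $u_k(a)=u(a)$ and $u_k(b)=u(b)$.
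\end{theorem}

The proof is given in Section \ref{secproof}.

\begin{remark}\label{endpoints}
Every limit solution verifies \eqref{IC}, but Definition \ref{defgc} alone does not guarantee it. For instance, take $\dot x=\dot u$, $[a,b]=U=[0,1]$, $\xb=0$ and $u\equiv1$. The graph completion $s\mapsto(\max\{2s-1,0\},\min\{2s,1\})$, with the clock $\sigma(t)=(1+t)/2$, gives $x\equiv1$. Thus \eqref{IC} has to be understood as part of the statement of \cite[Theorem 4.2]{AR}. The proof given there tacitly uses the stronger condition $\sigma(a)=0$, $\sigma(b)=1$, which \cite{MS1} includes in the definition of a clock. Theorem \ref{main} gives the equivalence with or without this normalization.
\end{remark}

\subsection{Consistency and existence}

Let us recover the two applications of the equivalence made in \cite{AR}. The first is \cite[Theorem 2.2(B)]{AR}. Both its original proof and the simplified one in \cite[Theorem 2.2]{MS1} remove the loops of the graph completion one at a time and pass to the limit. It is enough to differentiate the clock.

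\begin{corollary}\label{cons}
Every g.c.\ solution $x$, and hence every BV simple limit solution, verifies \eqref{E} almost everywhere, with $\dot x$ and $\dot u$ meant as pointwise derivatives. In particular, if $x$ is a BV simple limit solution and both $u$ and $x$ are absolutely continuous, then $x=x[\xb,u,v]$.
\end{corollary}

\begin{proof}
Write $(t,u(t),x(t))=(\varphi_0,\varphi,y)(\sigma(t))$. Let $N\subset[0,1]$ be a null set outside which $(\varphi_0,\varphi,y)$ is differentiable and \eqref{st} holds. The set $\varphi_0(N)$ is null because $\varphi_0$ is Lipschitz, and $\sigma(t)\notin N$ whenever $t\notin\varphi_0(N)$. Being monotone, $\sigma$ is differentiable a.e. So for a.e.\ $t$ the elementary chain rule gives
$$
(1,\dot u(t),\dot x(t))=(\varphi_0',\varphi',y')(\sigma(t))\,\dot\sigma(t).
$$
Evaluating \eqref{st} at $\sigma(t)$ and multiplying by $\dot\sigma(t)$, we obtain \eqref{E}.
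\end{proof}

The second application is \cite[Theorem 2.4]{AR}. The set $U$ has the \emph{Whitney property} if, for some $W\ge1$, any two points $u_1,u_2\in U$ are joined in $U$ by an absolutely continuous path of length at most $W|u_1-u_2|$.

\begin{corollary}\label{exist}
If $U$ has the Whitney property, then \eqref{E}-\eqref{IC} has a BV simple limit solution for every $u\in BV([a,b];U)$.
\end{corollary}

\section{Proofs of Theorem \ref{main} and Corollary \ref{exist}}\label{secproof}

\subsection{An integral identity}

Both implications use the following form of the space-time system.

\begin{lemma}\label{identity}
Let $(\varphi_0,\varphi)$ be a graph completion of $u$ with clock $\sigma$. Let $y:[0,1]\to\R^n$ be continuous, and set $x:=y\circ\sigma$ and $h(t):=F(t,x(t),u(t))$. Then $y$ solves \eqref{st} if and only if
\begin{equation}\label{mixed}
y(s)=\xb+\int_a^{\varphi_0(s)}h\dd t+\int_0^sG(y)\,\varphi'\dd r\qquad\text{for all }s\in[0,1].
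\end{equation}
\end{lemma}

\begin{proof}
The map $h$ is bounded, and it is measurable since $\sigma$ is monotone. If $\varphi_0'(s)>0$, the increasing map $\varphi_0$ takes the value $\varphi_0(s)$ only at $s$, so that $\sigma(\varphi_0(s))=s$. Hence $F(\varphi_0,y,\varphi)\,\varphi_0'=(h\circ\varphi_0)\,\varphi_0'$ a.e. By \eqref{cv}, the integral form of \eqref{st} is \eqref{mixed}.
\end{proof}

\subsection{Proof of the ``only if'' part of Theorem \ref{main}}

Let $x=y\circ\sigma$ be a g.c.\ solution with $x(a)=\xb$, and let $L$ be a Lipschitz constant of the graph completion $(\varphi_0,\varphi)$. For $k\ge1$, the set
$$
T_k:=\{\varphi_0(j/k):\ j=0,\dots,k\}
$$
is a partition of $[a,b]$ with mesh at most $L/k$. Let $\sigma_k:[a,b]\to[0,1]$ be the continuous map that equals $\sigma$ on $T_k$ and is affine between consecutive points of $T_k$. It is increasing and Lipschitz.

\begin{lemma}\label{clock}
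For every $t\in[a,b]$ one has $|\varphi_0(\sigma_k(t))-t|\le L/k$ and $\sigma_k(t)\to\sigma(t)$.
\end{lemma}

\begin{proof}
Let $p<q$ be consecutive points of $T_k$ with $t\in[p,q]$. Then $\sigma_k(t)\in[\sigma(p),\sigma(q)]$, so $\varphi_0(\sigma_k(t))\in[p,q]$. This gives the inequality.

Consequently, all cluster points of $(\sigma_k(t))$ lie in the interval $\varphi_0^{-1}(\{t\})$. If this interval is the single point $\sigma(t)$, the convergence follows. Otherwise it contains a point $j/k$ for every large $k$. Then $t\in T_k$, and $\sigma_k(t)=\sigma(t)$.
\end{proof}

Now set
$$
u_k:=\varphi\circ\sigma_k,\qquad z_k:=y\circ\sigma_k,\qquad x_k:=x[\xb,u_k,v].
$$
The inputs $u_k$ are Lipschitz, take values in $U$, agree with $u$ at $a$ and $b$, and have variation at most $L$. By Lemma \ref{clock}, $(z_k,u_k)\to(x,u)$ at every point. It remains to prove that $x_k-z_k\to0$.

We subtract \eqref{mixed} at $s=\sigma_k(a)=\sigma(a)$, where $\varphi_0=a$ and $y=x(a)=\xb$, from \eqref{mixed} at $s=\sigma_k(t)$. In view of \eqref{cv2}, this gives
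$$
z_k(t)=\xb+\int_a^{\varphi_0(\sigma_k(t))}h\dd\tau+\int_a^tG(z_k)\,\dot u_k\dd\tau .
$$
By Lemma \ref{clock}, the first integral differs from $\int_a^tF(\tau,z_k,u_k)\dd\tau$ by at most
$$
\eps_k:=\frac Lk\,\|h\|_\infty+\int_a^b|F(\tau,z_k,u_k)-F(\tau,x,u)|\dd\tau,
$$
and $\eps_k\to0$ by dominated convergence. Thus $z_k$ solves the integral equation of $x_k$ up to an error $\eps_k$. The maps $x_k$ and $z_k$ take values in a ball that does not depend on $k$. If $\Lambda$ is a Lipschitz constant for $F$ and $G$ with respect to $x$ in this ball, then
$$
|x_k(t)-z_k(t)|\le\eps_k+\Lambda\int_a^t(1+|\dot u_k|)\,|x_k-z_k|\dd\tau .
$$
Gronwall's inequality yields
\begin{equation}\label{gron}
\sup_{[a,b]}|x_k-z_k|\le\eps_k\,e^{\Lambda(b-a+L)}\to0 .
\end{equation}
Hence $x$ is a BV simple limit solution.\qed

\begin{remark}[Error estimate]\label{rate}
Between consecutive points $p<q$ of $T_k$ one has $|\sigma_k-\sigma|\le\sigma(q)-\sigma(p)$. Integrating and summing, we get $\|\sigma_k-\sigma\|_1\le L/k$. Since $(y,\varphi)$ is Lipschitz, $\|(z_k,u_k)-(x,u)\|_1\le C/k$, and then $\eps_k\le C/k$ by (H2). Moreover $(z_k,u_k)=(x,u)$ on $T_k$. Therefore \eqref{gron} gives
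$$
\|(x_k,u_k)-(x,u)\|_1+\max_{t\in T_k}|(x_k,u_k)(t)-(x,u)(t)|\le\frac Ck,
$$
where $C$ depends only on the data of \eqref{E}-\eqref{IC} and on $L$.
\end{remark}

\subsection{Proof of the ``if'' part of Theorem \ref{main}}

Let $(x_k,u_k)\to(x,u)$ as in Definition \ref{deflimit}. The numbers $\ell_k:=b-a+\Var_{[a,b]}(u_k)$ are bounded, and
$$
\sigma_k(t):=\frac1{\ell_k}\int_a^t(1+|\dot u_k|)\dd\tau
$$
is an absolutely continuous increasing bijection from $[a,b]$ onto $[0,1]$. Define curves $(\varphi_{0,k},\varphi_k,y_k)$ on $[0,1]$ by
\begin{equation}\label{param}
(\varphi_{0,k},\varphi_k,y_k)(\sigma_k(t))=(t,u_k(t),x_k(t)).
\end{equation}
Since the $x_k$ are equibounded, the derivative of the right-hand side has norm at most $C(1+|\dot u_k|)=C\ell_k\dot\sigma_k$. So these curves are equibounded and equi-Lipschitz. By the Ascoli--Arzel\`a theorem we may assume that they converge uniformly to a Lipschitz curve $(\varphi_0,\varphi,y)$. The map $\varphi_0$ is increasing and onto $[a,b]$, and $\varphi$ takes values in $U$.

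Set $\sigma(t):=\liminf_k\sigma_k(t)$, so that $\sigma(a)=0$ and $\sigma(b)=1$. For each fixed $t$, let $k\to\infty$ in \eqref{param} along a subsequence that realizes this lower limit. We obtain
$$
(\varphi_0,\varphi,y)(\sigma(t))=(t,u(t),x(t)).
$$
Thus $(\varphi_0,\varphi)$ is a graph completion of $u$, $\sigma$ is a clock for it, and $x=y\circ\sigma$. Also, $x(a)=\lim_k x_k(a)=\xb$.

It remains to show that $y$ solves \eqref{st}. By \eqref{cv2} with $\theta=\sigma_k$, the integral equation of $x_k$ at the time $\varphi_{0,k}(s)$ reads
$$
y_k(s)=\xb+\int_a^{\varphi_{0,k}(s)}F(t,x_k,u_k)\dd t+\int_0^sG(y_k)\,\varphi_k'\dd r .
$$
The first integral tends to $\int_a^{\varphi_0(s)}F(t,x,u)\dd t$ by dominated convergence. The derivatives $\varphi_k'$ are equibounded, and their integrals over each interval converge to that of $\varphi'$. Hence $\varphi_k'\to\varphi'$ weakly$^*$ in $L^\infty$. As $G(y_k)\to G(y)$ uniformly, the second integral tends to $\int_0^sG(y)\,\varphi'\dd r$. So \eqref{mixed} holds, and Lemma \ref{identity} concludes the proof.\qed

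\subsection{Proof of Corollary \ref{exist}}

We follow the construction of \cite{AR}. Set $\ell:=b-a+\Var_{[a,b]}(u)$ and $\sigma(t):=(t-a+\Var_{[a,t]}(u))/\ell$. The rule $(\varphi_0,\varphi)(\sigma(t)):=(t,u(t))$ defines an $\ell$-Lipschitz map on $\sigma([a,b])$, with $\varphi_0$ increasing. It extends by continuity to the closure $K$ of this set, which contains $0$ and $1$.

On each component $]p,q[$ of $[0,1]\setminus K$, interpolate $\varphi_0$ affinely, and let $\varphi$ run at constant speed along a path in $U$ from $\varphi(p)$ to $\varphi(q)$ of length at most $W\ell(q-p)$. The resulting curve is $(1+W)\ell$-Lipschitz on $K$ and on each $[p,q]$, hence on $[0,1]$. It is a graph completion of $u$ with clock $\sigma$. Since $\sigma(a)=0$, the corresponding g.c.\ solution verifies \eqref{IC}, and Theorem \ref{main} applies.\qed

\section{Possible developments}\label{secdev}

\subsection{Unbounded variation}
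The bound on the variations enters through Gronwall's inequality and through the compactness of the curves \eqref{param}. Our proof therefore does not cover limit solutions whose approximating inputs have diverging variations. The case in which the variation blows up only at the final time is studied in \cite{MS1}.

\subsection{Ordinary controls in the impulsive fields}
The identity \eqref{mixed} is effective because the measurable dependence on time is confined to the drift. If the $g_\alpha$ depend on $v$, the values of $v$ during the jumps matter, and the notion of limit solution has to be modified \cite{MS2}. We have not examined whether Lemma \ref{clock} shortens the proofs in that setting.

\end{document}
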